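# $f$-Divergence Regularized RLHF: Sublinear Dimension Dependence and Minimax Regret for Every Convex $f$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Shi, Yang and Shen (2026) showed that online RLHF with an $f$-divergence regularizer admits regret $O(\eta\,\mathcal C\,d\log(NT/\delta))$. Here $d$ is the eluder dimension of a class of $N$ rewards, and $\mathcal C$ is a curvature constant of a smooth generator $f$. We improve this bound for every $f$ that it covers and extend it to every convex $f$. Our bound is an explicit formula in the secant slopes of $f$. It uses a per-context dimension $D$, which is $O(d)$ and at most the number of actions. For $N\ge D^3$ we prove a matching lower bound at every horizon, up to absolute constant factors in the regret and in $\eta$. If $f''(z)$ behaves like $z^{\alpha-2}$ with $0\le\alpha\le2$, the minimax regret is bounded in $T$ and its dependence on dimension is $D^{\min\{\alpha,2-\alpha\}}$, except at $\alpha=1$ (reverse KL), where it is $D/\log D$.

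## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a policy from pairwise comparisons while penalizing its divergence from a reference policy. The penalty makes the objective curved, and curvature speeds up learning. With the reverse KL penalty, regret is logarithmic in the horizon (Zhao et al., 2025). Other penalties, such as the mixed chi-squared divergence, are used to limit over-optimization (Huang et al., 2025).

Wu et al. (2026) gave the first online guarantee for a general $f$-divergence. Their Theorem 3.3 states that an optimistic algorithm satisfies, with probability $1-\delta$,

$$
\mathrm{Regret}_f(T)=O\big(\eta\,\mathcal C\,d\,\log(NT/\delta)\big).\tag{1}
$$

In (1), the divergence affects only $\mathcal C$, and every divergence pays the full eluder dimension $d$. Chi-squared and total variation are excluded. No lower bound is given, and the authors ask whether $\mathcal C$ is necessary.

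We show that the divergence also determines the power of the dimension. We keep the feedback model and regret of Wu et al. (2026), and obtain the following results.

- **An upper bound for every convex $f$.** One algorithm attains an explicit bound without differentiability or strict convexity (Theorem 3.6). Under the hypotheses of (1), it replaces $d$ by $d/\log d$ (Corollary 3.7). For most common divergences the gain is polynomial (Table 1).

- **A matching lower bound.** The same formula bounds the regret of every learner from below (Theorem 4.1 and Corollary 4.2). For forward KL, the factor $\mathcal C$ is necessary in the worst case and the factor $d$ is not.

- **A separation from the optimistic algorithm.** On a mixed chi-squared problem with $2K+2$ actions, the algorithm behind (1) has regret $\Omega(\eta K/\log K)$, while ours has $O(\eta\log K)$ (Proposition 4.3).

| Divergence | $\mathcal Cd$ in (1), worst case | Minimax coefficient $\Gamma$ |
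|---|---|---|
| Forward KL, Jensen–Shannon | $Bd$ | $B$ |
| Squared Hellinger | $\sqrt B\,d$ | $\sqrt{BD}$ |
| Reverse KL, $z\log z-\log z$ | $d$ | $D/\log D$ |
| $z^\alpha-1$ with $1<\alpha<2$ | not covered | $D^{2-\alpha}$ |
| Mixed chi-squared, $z\log z+(z-1)^2$ | $d$ | $1$ |
| Chi-squared | not covered | $1$ |
| Total variation | not covered | $\infty$ |

*Table 1. For large enough $\eta$, the minimax regret is of order $\min\{T,\sqrt{DT\log N},\eta\Gamma\log N\}$. Reference probabilities are at least $1/B$ in the first two rows. Corollary 5.2 gives the precise conditions.*

## 2 $f$-divergence Regularized RLHF

The context set $\mathcal X$ is countable and the action set $\mathcal A$ is finite. Contexts are drawn independently from a distribution $\rho$. A policy assigns a distribution on $\mathcal A$ to each context. The reference policy $\pi_0$ is known and has full support.

**Definition 2.1 (Bradley–Terry Model).** For a reward $r:\mathcal X\times\mathcal A\to[0,1]$, the label $y\in\{0,1\}$ of a comparison has law $P_r$, where
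$$P_r(1\mid x,a^1,a^2)=\sigma\big(r(x,a^1)-r(x,a^2)\big),\qquad \sigma(\theta)=1/(1+e^{-\theta}).$$

In round $t$, the learner uses past data to choose a policy $\pi_t$ and a *comparator* policy $\mu_t$. It observes $x_t$ and independently draws $a_t^1\sim\pi_t(\cdot|x_t)$ and $a_t^2\sim\mu_t(\cdot|x_t)$. It then receives a label $y_t$ from $P_{r^*}$, where $r^*$ is the unknown true reward.

### 2.1 Learning Objective

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0)=\lim_{z\downarrow0}f(z)$, which may be infinite. For $\eta>0$, define
$$
J_r(\pi;x)=\sum_a\pi(a|x)\,r(x,a)-\frac1\eta\sum_a\pi_0(a|x)\,f\!\left(\frac{\pi(a|x)}{\pi_0(a|x)}\right).
$$
Let $\pi_r$ maximize $J_r(\cdot\,;x)$ at every $x$, with ties broken by a fixed rule. The suboptimality and the regret are
$$
\mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\big[J_{r^*}(\pi_{r^*};x)-J_{r^*}(\pi;x)\big],\qquad
\mathrm{Regret}_f(T)=\sum_{t=1}^T\mathrm{SubOpt}(\pi_t).
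$$
This is the quantity bounded in (1). It charges $\pi_t$ and leaves $\mu_t$ to the algorithm. Wu et al. (2026) take $\mu_t=\pi_{t-1}$, whereas Wu et al. (2025) and Wang et al. (2026) take $\mu_t=\pi_0$.

### 2.2 Optimal Policy for a General Convex $f$

Write $f'_-$ and $f'_+$ for the one-sided derivatives, with $f'_-(0)=-\infty$ and $f'_+(0)=\lim_{z\downarrow0}f'_+(z)$. Define the interval
$$
I_\eta=\{z\ge0:\ f'_+(z)\ge f'_+(1)-\eta,\ \ f'_-(z)\le f'_-(1)+\eta\}.
$$
For an interval $I\subseteq[0,\infty)$ containing $1$, put $\kappa(I)=\min\{1-\inf I,\ \sup I-1\}$.

**Proposition 2.2.** Fix a context and a policy $\pi$, and let $z_a=\pi(a)/\pi_0(a)$ be its density ratios.

1. The policy $\pi$ maximizes $J_r$ if and only if, for some $\lambda\in\mathbb R$, we have $\eta(r(a)-\lambda)\in[f'_-(z_a),f'_+(z_a)]$ for all $a$.
2. If $r$ takes values in $[0,1]$, the ratios of every maximizer lie in $I_\eta$.
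3. If all ratios lie in an interval $I\ni1$, then $\|\pi-\pi_0\|_1\le2\kappa(I)$.

**Other Notations.** The reward class is $\mathcal R$ and its convex hull is $\overline{\mathcal R}$. We write $z_r(x,a)=\pi_r(a|x)/\pi_0(a|x)$. For $g:\mathcal A\to\mathbb R$, let $\mathrm{osc}(g)=\max g-\min g$.

## 3 Design-based Exploration

### 3.1 Algorithm Design

**Definition 3.1 (Design).** Let $D\ge1$ and $\varepsilon\ge0$. A policy $\nu$ is a *$(D,\varepsilon)$-design* if, for every $x$ and every $g=r(x,\cdot)-r'(x,\cdot)$ with $r,r'\in\mathcal R$,
$$\mathrm{osc}(g)^2\le2D\,\big(\mathrm{Var}_{\nu(\cdot|x)}(g)+\varepsilon\big).$$

The algorithm plays greedily for an averaged reward. Its comparator mixes three policies. The reference policy covers actions with moderate density ratios. A second policy $\omega_t$ covers actions on which $\pi_t$ already departs from $\pi_0$. The design covers actions on which a departure is needed but has not yet been detected.

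> **Algorithm 1.** Input: $f$, $\eta$, $\pi_0$, $\mathcal R$ and a design $\nu$. For $t=1,2,\dots$:
>
> 1. Form the distribution $p_t(r)\propto\prod_{i<t}P_r(y_i\mid x_i,a_i^1,a_i^2)^{1/2}$ on $\mathcal R$.
> 2. Set $\bar r_t=\mathbb E_{r\sim p_t}[r]$ and $\pi_t=\pi_{\bar r_t}$.
> 3. Set $\omega_t(a|x)\propto|\pi_t(a|x)-\pi_0(a|x)|$. At contexts where the two policies agree, set $\omega_t=\pi_0$.
> 4. Set $\mu_t=(\pi_0+\omega_t+\nu)/3$, draw the two actions, and observe $y_t$.

The square-root posterior and its estimation guarantee are standard (Zhang, 2006; Agarwal and Zhang, 2022). So is the reduction of regret to online estimation error (Foster and Rakhlin, 2020; Foster et al., 2021). Exploring through the second action follows Xiong et al. (2024). The new ingredients are this particular comparator and the inequality it satisfies (Lemma C.2).

### 3.2 Theoretical Analysis

**Assumption 3.2.** The class $\mathcal R$ consists of at most $N$ rewards with values in $[0,1]$, where $N\ge2$, and $r^*\in\mathcal R$.

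**Definition 3.3 (Eluder Dimension, as in Wu et al., 2026).** For $\xi>0$, let
$$
d=\sup_{x_{1:T},\,a^1_{1:T},\,a^2_{1:T}}\ \sum_{t=1}^T\min\Big\{1,\ \sup_{g\in\mathcal R-\mathcal R}\frac{(g(x_t,a^1_t)-g(x_t,a^2_t))^2}{\xi+\sum_{i<t}(g(x_i,a^1_i)-g(x_i,a^2_i))^2}\Big\}.
$$

Having a design is not an extra assumption.

**Lemma 3.4.** Every class has an $(|\mathcal A|,0)$-design and a $(\max\{1,2d\},(1+\xi)/T)$-design. A class that is linear in $p$ features has a $(2p+2,0)$-design.

**Definition 3.5 (Rate of a Pair).** Fix $\kappa,\ell>0$ and write $\langle z\rangle=1+|z-1|/\kappa$. For $0\le v<u$, let $M$ be the larger and $m$ the smaller of $\langle u\rangle$ and $\langle v\rangle$. Put
$$
\tau=\frac{u-v}{M},\qquad k=\min\Big\{D,\frac Mm\Big\},\qquad s=s(v,u)=f'_-(u)-f'_+(v),
$$
$$
\varphi_{\kappa,\ell}(v,u)=\tau\,\min\Big\{T,\ \sqrt{kT\ell},\ \frac{\eta k\ell}{s}\Big\}.
$$
The last entry of the minimum is $+\infty$ when $s=0$.

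These quantities describe an action whose ratio should move between $v$ and $u$. The move shifts probability mass of order $\tau$ and requires a reward change of $s/\eta$. The action can be hidden among about $k$ others.

**Theorem 3.6.** Let $f$ be any convex generator, let Assumption 3.2 hold, and let $\nu$ be a $(D,\varepsilon)$-design. Let $\kappa>0$ satisfy $\|\pi_r(\cdot|x)-\pi_0(\cdot|x)\|_1\le2\kappa$ for all $x$ and all $r\in\overline{\mathcal R}$. The value $\kappa=1$ is always allowed. Let $\mathcal S$ be the set of pairs $v<u$ such that $\{v,u\}=\{z_r(x,a),z_{r^*}(x,a)\}$ for some $x$, $a$ and $r\in\overline{\mathcal R}$.

With probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Regret}_f(T)\le2200\sup_{(v,u)\in\mathcal S}\varphi_{\kappa,\ell}(v,u),\qquad \ell=\log(N/\delta)+T\varepsilon,
$$
where an empty supremum is zero. The expected regret satisfies the same bound with $\ell=\log N+T\varepsilon$.

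To compare with (1), suppose as Wu et al. (2026) do that $f'$ has an inverse $h$ and that $z_r(x,a)=h(\eta(r(x,a)-\lambda_r(x)))>0$. Their constant $\mathcal C$ is the supremum of $h'/h$ over the points $\eta(r(x,a)-\lambda_r(x))$ with $r\in\overline{\mathcal R}$.

**Corollary 3.7.** Under these conditions, with probability at least $1-\delta$,
$$
\mathrm{Regret}_f(T)\le4400\,\eta\,\mathcal C\,\frac{D}{1+\log D}\,\big(\log(N/\delta)+T\varepsilon\big).
$$
For $d\ge1$, the second design of Lemma 3.4 therefore gives
$$\mathrm{Regret}_f(T)=O\Big(\eta\,\mathcal C\,\frac{d}{1+\log d}\,\big(\log(N/\delta)+\xi\big)\Big).$$

**Remark 3.8.** The proof of (1) requires $\xi=O(\log(NT/\delta))$, so Corollary 3.7 improves (1) throughout its range with $d\ge1$. When $\varepsilon=0$, the first bound does not depend on $T$. Moreover, $D$ concerns one context at a time, while $d$ can grow with the number of contexts. The polynomial gains in Table 1 come from using Theorem 3.6 directly.

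**Remark 3.9.** By concavity, the average of $\pi_1,\dots,\pi_T$ has suboptimality at most $\mathrm{Regret}_f(T)/T$. Bounded regret thus gives an $O(1/T)$ gap at every finite $T$. The $O(1/T)$ gap in Proposition 4.4 of Wu et al. (2026) is asymptotic.

**Proof sketch.** Fix a context. Consider an action whose estimated and true ratios form the pair $v<u$ and whose centered reward error is $e$. By the optimality conditions, it contributes at most $\pi_0(a)(u-v)(2e-s/\eta)$ to the suboptimality. Completing the square leaves $e^2$ with weight proportional to $\pi_0(a)(m+M/D)$. The policies $\pi_0$ and $\omega_t$ dominate the weights $\pi_0m$. The weights $\pi_0M/D$ have total mass at most $5/D$, which cancels the factor $D$ lost by the design. The remaining squared errors sum over all rounds to $O(\log(N/\delta))$. Appendix C gives the full proof. ∎

## 4 Minimax Lower Bounds

### 4.1 Hard Instance Design

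Each pair $v<u$ yields a hard problem. There are $2K$ *candidate* actions, arranged in $K\asymp k$ blocks of two, and one *donor* action with the same reference mass as a candidate. Under a base reward, the candidates have one of the ratios $v,u$ and the donor has the other.

The true reward raises one candidate by $\Delta$ and lowers its partner by $\Delta$. Exchanging the probabilities of a candidate and the donor leaves every $f$-divergence unchanged. The gain from this exchange therefore depends on $f$ only through $s(v,u)$, so no regularity of $f$ is needed.

### 4.2 Theoretical Analysis

Call an interval $I\subseteq[0,\infty)$ *admissible* if $1$ is in its interior and $s(v,u)\le\eta/4$ for all $v<u$ in $I$.

**Theorem 4.1.** Let $f$ be any convex generator and $I$ an admissible interval. Let $\kappa=\kappa(I)$, let $v<u$ lie in $I$, and let $D\ge4$. In each of the two cases below, there is a problem with at most $D$ actions and $\pi_0\ge1/(6M)$ on which every learner satisfies
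$$
\max_{r^*\in\mathcal R}\mathbb E\,\mathrm{Regret}_f(T)\ge\varphi_{\kappa,\ell}(v,u)/13000.
$$

- (a) The class has any prescribed size $N\ge D^3$, and $\ell=\log N$.
- (b) There is one context, $|\mathcal R|\le D$, and $\ell=1$.

This holds even if the learner may choose both queried actions freely.

Define the minimax regret as
$$\mathfrak R=\sup\ \inf_{\text{learner}}\ \max_{r^*\in\mathcal R}\mathbb E\,\mathrm{Regret}_f(T).$$
The supremum is over all $(\mathcal X,\mathcal A,\rho,\pi_0,\mathcal R)$ that have $|\mathcal R|\le N$ and admit a $(D,0)$-design. Let
$$\Phi(I)=\sup_{v<u\text{ in }I}\varphi_{\kappa(I),\log N}(v,u),$$
with $\Phi(I)=0$ if $\kappa(I)=0$.

**Corollary 4.2.** For every convex $f$ and all $\eta>0$, $T\ge1$, $D\ge4$ and $N\ge D^3$,
$$
\frac{\Phi(I_{\eta/8})}{13000}\ \le\ \mathfrak R\ \le\ 2200\,\Phi(I_\eta).
$$

The factor $8$ affects only the interval. The function $\varphi$ uses the same $\eta$ on both sides.

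**Proof sketch.** In case (a), each context assigns an independent uniform candidate to each of the $N$ hypotheses. We stop each hypothesis when its likelihood ratio against the base reward exceeds $N^{1/3}$. The remaining weights are spread almost evenly over the blocks, so a comparison gives $O(\Delta^2/K)$ information. For about $K\log N/\Delta^2$ rounds, the learner therefore cannot tell which exchange to make, and it loses $\Omega(\tau\Delta)$ per round. Appendix D gives the full proof. ∎

The next result shows that a sharper analysis of the optimistic algorithm could not give Theorem 3.6.

**Proposition 4.3.** Let $f(z)=z\log z+(z-1)^2$. Let $K\ge e^5$ be an integer, $\eta\ge16\log K$ and $T\ge\eta^2K^2$. There is a problem with one context, $2K+2$ actions and $2K+1$ rewards on which every learner satisfies
$$
\max_{r^*}\ \mathbb E\sum_{t\le T}\big[\mathrm{SubOpt}(\pi_t)+\mathrm{SubOpt}(\mu_t)\big]\ge\frac{\eta K}{240\log K}.
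$$
In particular, every learner with $\mu_1=\pi_1$ and $\mu_t=\pi_{t-1}$ has worst-case expected regret $\Omega(\eta K/\log K)$. Algorithm 1 with the uniform design has expected regret $O(\eta\log K)$.

## 5 From Generic to Specific Functions $f$

**Definition 5.1.** Let $\alpha\in[0,2]$. A twice continuously differentiable $f$ has *type $\alpha$* if, for some $c_1,c_2>0$,
$$f''(z)\ge c_1(1+z)^{\alpha-2}\ \text{ for }z>0,\qquad f''(z)\le c_2z^{\alpha-2}\ \text{ for }z\ge\tfrac12.$$

Forward KL and Jensen–Shannon have type $0$, and squared Hellinger has type $1/2$. Reverse KL and $z\log z-\log z$ have type $1$. The generator $z^\alpha-1$ has type $\alpha$ for $1<\alpha\le2$. Chi-squared and mixed chi-squared have type $2$.

**Corollary 5.2.** Let $D\ge4$ and $N\ge D^3$. Up to factors depending only on $f$,
$$
\mathfrak R\asymp\min\big\{T,\ \sqrt{D_*T\log N},\ \eta\,\Gamma\log N\big\}
$$
in each of the following cases, where $\eta_f$ depends only on $f$.

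- (a) If $f$ has type $\alpha\in(1,2]$ and $\eta\ge\eta_f$, then $D_*=\min\{D,\eta^{1/(\alpha-1)}\}$ and $\Gamma=D_*^{2-\alpha}$.
- (b) If $f$ has type $1$ and $\eta\ge\eta_f\log D$, then $D_*=D$ and $\Gamma=D/(1+\log D)$.
- (c) If $f$ has type $\alpha\in[0,1)$, $\eta\ge\eta_f$, and problems are restricted to $\pi_0\ge1/B$ with $B\ge\max\{24,D\}$, then $D_*=D$ and $\Gamma=D^\alpha B^{1-\alpha}$.
- (d) If $f(z)=|z-1|/2$ and $\eta\ge4$, then $D_*=D$ and $\Gamma=\infty$.

With $D_*=D$, the upper bounds need no condition on the sizes of $\eta$, $N$, $D$ or $B$. They also hold with probability $1-\delta$ for any $(D,\varepsilon)$-design, with $\log(N/\delta)+T\varepsilon$ in place of $\log N$.

By Lemma 3.4, the same powers apply to the eluder dimension. They are sharp for it up to logarithmic factors. Indeed, the class in Theorem 4.1(b) is a bounded linear class of dimension at most $D$. Its eluder dimension is $O(D\log(1+T/\xi))$ by the elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4).

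Among the types, reverse KL is the most sensitive to dimension. For $\alpha>1$, a large density ratio requires a large reward gap, which is easy to detect. For $\alpha<1$, an action that is close to receiving a large ratio already receives substantial probability, so the learner samples it often.

## 6 Related Works

**Theory of online RLHF.** For reverse KL, Zhao et al. (2025) obtain logarithmic regret with a linear factor $d$, and Wu et al. (2025) analyze greedy sampling. Wang et al. (2026) remove $d$ at the price of a factor $e^{O(\eta)}\log T$. Ji et al. (2026) nearly determine the regret of KL-regularized multi-armed bandits with reward feedback. Lee et al. (2026) treat strongly convex regularizers under bilinear preferences and a feature coverage assumption. The NeurIPS 2026 paper *Looking through the mirror* studies regularized regret under full-information and bandit feedback. We know it only through the account of Erol and Guo (2026).

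**General $f$-divergences.** The closest work is Wu et al. (2026). In the offline setting, Zhao et al. (2026a) show that strongly convex generators need no coverage condition. Their result already gives the fast-rate upper bound in the two chi-squared rows of Table 1, up to logarithmic factors. Zhao et al. (2026b) and Erol and Guo (2026) study offline forward KL, where the tabular rate is quadratic in the density ratio. Our online rate is linear in it. The absence of $D$ for forward KL parallels the analysis of inverse gap weighting by Foster and Rakhlin (2020).

**Lower bound techniques.** Paired perturbations appear in both forward KL papers. Erol and Guo (2026) also prescribe a policy first and derive the reward from stationarity, as we do. For unregularized bandits with expert advice, Cesa-Bianchi et al. (2024), under restricted feedback, and Chase et al. (2025) prove lower bounds that do not divide $\log N$ by the logarithm of the number of actions. Theorem 4.1(a) needs the same effect for preference feedback, and we prove it directly for $N\ge D^3$.

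## 7 Conclusion

The worst-case regret of online $f$-divergence regularized RLHF is described by a supremum over two density ratios. One algorithm attains it for every convex generator. The formula shows that curvature and dimension do not contribute separate factors: the growth of $f$ decides how much of the dimension the learner must pay.

## Appendix A: Limitations and Open Directions

- The two sides of Corollary 4.2 use $I_{\eta/8}$ and $I_\eta$, so they can differ by more than a constant factor. For reverse KL, we claim the exact order only when $\log D$ is at most a constant multiple of $\eta$, as in Corollary 5.2(b).
- The rates are worst-case over reward classes. A particular class, such as a tabular one, can be easier.
- As in (1), the comparator is not charged. Proposition 4.3 shows that charging it can change the answer. We do not determine that rate.
- Algorithm 1 keeps a weight for each reward and needs a design. We make no claim of computational efficiency and report no experiments.

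## Appendix B: Properties of Optimal Policies and Designs

**Proof of Proposition 2.2.** Extend $f$ by $+\infty$ on $(-\infty,0)$. It is then closed and convex, with subdifferential $[f'_-(z),f'_+(z)]\cap\mathbb R$ at $z\ge0$. The objective is upper semicontinuous on the simplex, so a maximizer exists. The only remaining constraint is $\sum_a\pi(a)=1$. It is affine and holds at $\pi_0$, an interior point of the domain. The Lagrange conditions are therefore necessary and sufficient (Rockafellar, 1970, Theorems 28.2 and 28.3). This proves part 1.

For part 2, suppose $z_a>1$. Then $f'_+(z_a)\ge f'_+(1)$, and some action $b$ has $z_b<1$. By part 1,
$$f'_-(z_a)\le\eta(r(a)-\lambda)\le\eta(r(b)-\lambda)+\eta\le f'_+(z_b)+\eta\le f'_-(1)+\eta.$$
The case $z_a<1$ is symmetric, and $1\in I_\eta$.

For part 3, the identity $\mathbb E_{\pi_0}z=1$ gives
$$\tfrac12\|\pi-\pi_0\|_1=\mathbb E_{\pi_0}(z-1)_+=\mathbb E_{\pi_0}(1-z)_+\le\kappa(I).\qquad∎$$

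**Proof of Lemma 3.4.** Fix $x$. Under the uniform distribution, the largest and smallest values of $g$ together contribute at least $\mathrm{osc}(g)^2/(2|\mathcal A|)$ to the variance. This gives the first design.

For the second, keep the context equal to $x$ in Definition 3.3. Choose each pair $(a^1_t,a^2_t)$ to maximize the inner supremum, and call the maximum $U_t$. The sequence $U_t$ is nonincreasing, so $\min\{1,U_T\}\le d/T$. Let $\nu$ be the empirical distribution of the $2T$ chosen actions. If $d<T$, then $U_T\le d/T$, and so
$$
\mathrm{osc}(g)^2\le\frac dT\Big(\xi+\sum_{i<T}\big(g(a_i^1)-g(a_i^2)\big)^2\Big)\le\frac dT\big(\xi+4T\,\mathrm{Var}_\nu(g)\big).
$$
If $d=T$, then $\mathrm{osc}(g)^2\le4=4d/T$. Both cases give the claim.

For the linear case we use the theorem of Kiefer and Wolfowitz (1960). It states that for a $p'$-dimensional space of functions on a finite set, some distribution $\nu$ satisfies $\max g^2\le p'\,\mathbb E_\nu g^2$ for every $g$ in the space. Apply it to the span of the features and the constants, and to the function $g-\mathbb E_\nu g$. This gives $\mathrm{osc}(g)^2\le4(p+1)\mathrm{Var}_\nu(g)$. ∎

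## Appendix C: Proof of Theorem 3.6

Put $g_r=r^*-r$. For a policy $q$, define
$$
\mathcal E_t(x;q)=\mathbb E_{r\sim p_t}\,\mathbb E_{a\sim\pi_t(\cdot|x),\,b\sim q(\cdot|x)}\big(g_r(x,a)-g_r(x,b)\big)^2.
$$

**Lemma C.1 (Estimation Error).** With probability at least $1-\delta$,
$$\sum_{t\le T}\mathbb E_{x\sim\rho}\,\mathcal E_t(x;\mu_t)\le72\log(N/\delta).$$
The expectation of the left side is at most $72\log N$.

*Proof.* Suppressing the queries from the notation, let
$$Z_t=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\ \prod_{i\le t}\Big(\frac{P_r(y_i)}{P_{r^*}(y_i)}\Big)^{1/2}.$$
Then $Z_0=1$, and the term $r=r^*$ gives $Z_t\ge1/N$. Given the first $t-1$ rounds, $Z_t/Z_{t-1}$ has mean $1-H_t$, where
$$H_t=\mathbb E_{r\sim p_t}\,\mathbb E_{x_t,a_t^1,a_t^2}\ \frac12\sum_y\Big(\sqrt{P_r(y)}-\sqrt{P_{r^*}(y)}\Big)^2.$$
Hence $Z_t\exp(\sum_{i\le t}H_i)$ is a nonnegative supermartingale, and $\mathbb E\exp(\sum_{t\le T}H_t)\le N$. Markov's inequality gives $\sum_tH_t\le\log(N/\delta)$ with probability $1-\delta$. Jensen's inequality gives $\mathbb E\sum_tH_t\le\log N$.

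For two Bernoulli laws, $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\ge(P(1)-Q(1))^2$. Also $\sigma'\ge1/6$ on $[-1,1]$. Therefore $H_t\ge\mathbb E_x\mathcal E_t(x;\mu_t)/72$. ∎

**Lemma C.2 (Value Decomposition).** Let $\ell>0$ and $F=\sup_{\mathcal S}\varphi_{\kappa,\ell}$. For all $t$ and $x$,
$$
J_{r^*}(\pi_{r^*};x)-J_{r^*}(\pi_t;x)\le F\Big(\frac{20}T+\frac{30\,\mathcal E_t(x;\mu_t)+10\varepsilon}{\ell}\Big).
$$

*Proof.* Since $\tau\le2\kappa$, the number $F$ is finite. Suppress $x$, and put
$$g=r^*-\bar r_t,\qquad e_a=|g(a)-\mathbb E_{\pi_t}g|\le2,\qquad S=\sum_a\big(\pi_{r^*}(a)-\pi_t(a)\big)g(a).$$
If the two ratios $z_{r^*}(a)$ and $z_{\bar r_t}(a)$ differ, call them $v_a<u_a$, and attach to this pair the quantities $M_a,m_a,\tau_a,k_a,s_a$ of Definition 3.5. Sums involving these symbols run over such actions only.

*Step 1: the optimality conditions.* The policy $\pi_t$ maximizes $J_{\bar r_t}$. Adding $J_{\bar r_t}(\pi_t)-J_{\bar r_t}(\pi_{r^*})\ge0$ to the left side of the lemma gives exactly $S$. So it suffices to bound $S$.

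The value of $S$ does not change when a constant is added to $g$. Hence $S\le\sum_a\pi_0(a)(u_a-v_a)e_a$.

By Proposition 2.2, $\eta g(a)$ equals, up to a constant independent of $a$, a subgradient of $f$ at $z_{r^*}(a)$ minus a subgradient at $z_{\bar r_t}(a)$. Hence $\eta S\ge\sum_a\pi_0(a)(u_a-v_a)s_a$. Writing $S=2S-S$, we obtain
$$
S\le\sum_a\pi_0(a)M_a\cdot\tau_a\Big(2e_a-\frac{s_a}\eta\Big).\tag{2}
$$

*Step 2: a scalar inequality.* For every pair in $\mathcal S$ and every $e\in[0,2]$,
$$
\tau\Big(2e-\frac s\eta\Big)\le F\Big(\frac4T+\frac{e^2}{k\ell}\Big).\tag{3}
$$
Indeed $s\ge0$, and by the definition of $F$ one of three cases holds.

- If $\tau T\le F$, the left side is at most $4F/T$.
- If $\tau\sqrt{kT\ell}\le F$, it is at most $2Fe/\sqrt{kT\ell}\le F\big(1/T+e^2/(k\ell)\big)$.
- If $s>0$ and $\tau\eta k\ell/s\le F$, it is at most $\tau\eta e^2/s\le Fe^2/(k\ell)$.

*Step 3: summing the weights.* The hypothesis on $\kappa$ gives
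$$
\sum_a\pi_0(a)M_a\le1+\frac{\|\pi_t-\pi_0\|_1+\|\pi_{r^*}-\pi_0\|_1}\kappa\le5,
$$
$$
\pi_0(a)m_a\le\pi_0(a)+\frac{|\pi_t(a)-\pi_0(a)|}{\kappa}\le\pi_0(a)+2\omega_t(a).
$$
Also $M_a/k_a\le m_a+M_a/D$. Substituting (3) into (2) yields
$$
S\le\frac{20F}T+\frac F\ell\Big(\mathbb E_{\pi_0}e^2+2\,\mathbb E_{\omega_t}e^2+\frac5D\,\mathrm{osc}(g)^2\Big).
$$

Since $g=\mathbb E_{r\sim p_t}g_r$, Jensen's inequality gives $\mathbb E_qe^2\le\mathcal E_t(q)$ for every $q$. By convexity of $\mathrm{osc}^2$ and the design property,
$$
\mathrm{osc}(g)^2\le2D\big(\mathbb E_{r\sim p_t}\mathrm{Var}_\nu(g_r)+\varepsilon\big)\le2D\big(\mathcal E_t(\nu)+\varepsilon\big).
$$
The last step holds because a variance is at most the mean squared distance to any fixed value $g_r(a)$. Finally, $\mathcal E_t(\pi_0)+2\mathcal E_t(\omega_t)+10\mathcal E_t(\nu)\le30\,\mathcal E_t(\mu_t)$. ∎

**Proof of Theorem 3.6.** Average Lemma C.2 over $x\sim\rho$, sum over $t$, and apply Lemma C.1. With probability $1-\delta$,
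$$\mathrm{Regret}_f(T)\le F\Big(20+\frac{2160\log(N/\delta)+10T\varepsilon}\ell\Big)\le2180F.$$
Since $F$ is deterministic, the bound in expectation follows in the same way. ∎

**Proof of Corollary 3.7.** We first note that, for $\gamma>1$,
$$
\frac{(1-1/\gamma)\min\{D,\gamma\}}{\log\gamma}\le\frac{2\min\{D,\gamma\}}{1+\log\gamma}\le\frac{2D}{1+\log D}.\tag{4}
$$
The first step uses $1-1/\gamma\le\min\{1,\log\gamma\}$. The second uses that $\gamma/(1+\log\gamma)$ is increasing.

Take $\kappa=1$, a pair $(v,u)\in\mathcal S$, and $\gamma=u/v$. The maximizer $\pi_r$ is unique and hence continuous in $r$. Along the segment joining the two rewards, the ratio therefore takes every value in $[v,u]$. Thus $(\log h)'\le\mathcal C$ on $[f'(v),f'(u)]$, which gives $\log\gamma\le\mathcal Cs$.

Next, $M\ge\langle u\rangle\ge u$, so $\tau\le1-1/\gamma$. The function $\log(1+|z-1|)$ is $1$-Lipschitz in $\log z$, so $k\le\min\{D,\gamma\}$. By (4), $\tau k/s\le2\mathcal CD/(1+\log D)$. Now apply Theorem 3.6. ∎

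## Appendix D: Proofs of the Lower Bounds

### D.1 The Basic Instance

Let $I$ be admissible, let $v<u$ lie in $I$, and let $(z_c,z_d)$ be an ordering of $\{v,u\}$. Let $K\ge1$ be an integer, and let $\beta,\Delta>0$ satisfy
$$
(2K+1)\beta\le\frac12,\qquad \frac{3s}{2\eta}\le\Delta\le\frac38,\qquad
w:=1-\beta\,\frac{(z_d-1)+2K(z_c-1)}{1-(2K+1)\beta}\in\operatorname{int}I.\tag{5}
$$

There are $2K$ candidates $(i,\pm)$ with $i\in[K]$, one donor, and one bulk action. Each candidate and the donor have reference mass $\beta$, and the bulk action has the rest. Let $\pi^\circ$ have ratio $z_c$ on the candidates, $z_d$ on the donor and $w$ on the bulk action. The choice of $w$ makes $\pi^\circ$ a distribution.

Assign the slope $f'_+(v)$ to the candidates or donor with ratio $v$, the slope $f'_-(u)$ to those with ratio $u$, and the slope $f'_+(w)$ to the bulk action. Choose $v'\le v$ and $u'\ge u$ in $I$ with $v'<w<u'$. All three slopes lie in $[f'_+(v'),f'_-(u')]$, which has length at most $\eta/4$.

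Let $r_0(a)$ be the slope of $a$ divided by $\eta$, shifted by a common constant so that $r_0\in[3/8,5/8]$. By Proposition 2.2, $\pi^\circ$ is optimal for $r_0$. For a candidate $b$ with block partner $\bar b$, define
$$
r_b=r_0+\Delta(\mathbf 1_b-\mathbf 1_{\bar b})\in[0,1],\qquad \mathrm{gap}_b(\pi)=\max J_{r_b}-J_{r_b}(\pi).
$$

**Lemma D.1 (Separation).** For every block $i$ and every distribution $\pi$,
$$\mathrm{gap}_{(i,+)}(\pi)+\mathrm{gap}_{(i,-)}(\pi)\ge G:=\tfrac23\,\beta(u-v)\Delta.$$

*Proof.* Fix a candidate $b$. In $\pi^\circ$, exchange the probability of the donor with that of $b$ if $z_d=u$, and with that of $\bar b$ if $z_d=v$. The divergence is unchanged. In both cases the mean of $r_0$ falls by $\beta(u-v)s/\eta$, and the mean of $r_b-r_0$ rises from $0$ to $\beta(u-v)\Delta$. Since $\Delta-s/\eta\ge\Delta/3$, we get $\max J_{r_b}\ge\max J_{r_0}+G/2$.

On the other hand, $J_{r_b}(\pi)+J_{r_{\bar b}}(\pi)=2J_{r_0}(\pi)\le2\max J_{r_0}$. ∎

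The KL divergence between Bernoulli laws with logits $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/8$. Suppose that $o\in\{0,1,2\}$ of the two queried actions lie in the block of $b$. Then, in either direction, the label laws under $r_b$ and $r_0$ satisfy
$$
\mathrm{KL}\le o^2\Delta^2/8\le o\,\Delta^2/4.\tag{6}
$$
Below, the learner's internal randomness is regarded as part of the history.

**Lemma D.2 (One Context).** Suppose that under $r_0$ the learner queries at most $K/(2\Delta^2)$ candidates in expectation during the first $n-1$ rounds, counted with multiplicity. Then, under some $r_b$, its expected regret in the first $n$ rounds is at least $nG/4$.

*Proof.* Some block $i$ receives at most $1/(2\Delta^2)$ queries in expectation. By (6) and the chain rule, the law of the first $n-1$ rounds under $r_0$ has KL divergence at most $1/8$ from the law under each of $r_{(i,+)}$ and $r_{(i,-)}$. By Pinsker's inequality and the triangle inequality, these last two laws are within total variation $1/2$. Lemma D.1 then shows that the two expected gaps of $\pi_t$ sum to at least $G/2$ for each $t\le n$. Sum over $t$ and take the worse sign. ∎

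### D.2 Proof of Theorem 4.1

**Step 1: parameters.** Order the pair so that $\langle z_d\rangle=M$ and $\langle z_c\rangle=m$. Set
$$
K=\max\{1,\lfloor k/4\rfloor\},\qquad\beta=\frac1{6M},\qquad
\Delta=\max\Big\{\frac{3s}{2\eta},\ \frac38\min\Big\{1,\sqrt{\frac{k\ell}T}\Big\}\Big\}.
$$
Then $k/8\le K\le M/m$ and $2K+2\le D$. We have $(2K+1)\beta\le1/2$, and admissibility gives $\Delta\le3/8$. Since $|z-1|<\kappa\langle z\rangle$ for all $z$,
$$|w-1|<2\beta\kappa(M+2Km)\le\kappa.$$
Thus (5) holds, and $G=\tau\Delta/9$.

Let $n=\min\{T,\lceil K\ell/(15\Delta^2)\rceil\}$. It suffices to prove that the regret is at least $nG/8$, because
$$
\frac{nG}8\ge\frac\tau{72}\min\Big\{T\Delta,\frac{k\ell}{120\Delta}\Big\}\ge\frac{\tau}{72\cdot180}\min\Big\{T,\sqrt{kT\ell},\frac{\eta k\ell}s\Big\}.
$$

For case (b), take one context and the class consisting of $r_0$ and all the $r_b$. With $\ell=1$ we have $2(n-1)\le K/(2\Delta^2)$, so Lemma D.2 finishes the proof. The remaining steps treat case (a).

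**Step 2: contexts and stopped likelihood ratios.** A context is a vector $x=(x(1),\dots,x(N))$ of independent uniform candidates. The $j$-th reward in the class is $r^j(x,\cdot)=r_{x(j)}$. Let $\mathbb P_j$ be the law of the interaction under $r^j$, and let $\mathbb P_0$ be the law when the reward is $r_0$ at every context.

Let $L_{j,t}$ be the likelihood ratio of the first $t$ rounds under $\mathbb P_j$ against $\mathbb P_0$. Put $\Lambda=N^{1/3}\ge2K+2$, and define
$$
\zeta_j=\min\{t:L_{j,t}>\Lambda\},\qquad W_{j,t}=L_{j,t-1}\mathbf 1\{\zeta_j\ge t\}.
$$
Then $0\le W_{j,t}\le\Lambda$ and $\mathbb E_0W_{j,t}=\mathbb P_j(\zeta_j\ge t)\le1$. Further define
$$
\overline W_t=\frac1N\sum_jW_{j,t},\qquad V_t=\frac1{N^2}\sum_jW_{j,t}^2,\qquad Q_t(b)=\frac1N\sum_jW_{j,t}\mathbf 1\{x_t(j)=b\}.
$$
We have $\mathbb E_0\overline W_t\le1$ and $\mathbb E_0V_t\le\Lambda/N=\Lambda^{-2}$.

Write $Q_t(i)=Q_t(i,+)+Q_t(i,-)$. Given the past, the weights are fixed and the $x_t(j)$ are independent and uniform. Computing variances gives
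$$
\mathbb E_0\sum_i\Big(Q_t(i)-\frac{\overline W_t}K\Big)^2\le\mathbb E_0V_t,\qquad
\mathbb E_0\sum_i\big(Q_t(i,+)-Q_t(i,-)\big)^2=\mathbb E_0V_t.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E_0\max_iQ_t(i)\le\frac1K+\frac1\Lambda\le\frac2K,\qquad
\mathbb E_0\sum_i\big|Q_t(i,+)-Q_t(i,-)\big|\le\frac{\sqrt K}\Lambda\le\frac14.\tag{7}
$$

**Step 3: the true hypothesis is usually not stopped.** Let $o_{j,t}$ count the actions queried in round $t$ that lie in the block of $x_t(j)$. However the actions are chosen,
$$\frac1N\sum_jW_{j,t}\,o_{j,t}\le2\max_iQ_t(i).$$

Let $L_j^*=L_{j,\min\{\zeta_j,n-1\}}$. Given the past, the context and actions of a round have the same law under $\mathbb P_j$ and $\mathbb P_0$. Using (6), a change of measure and (7),
$$
\frac1N\sum_j\mathbb E_j\log L_j^*\le\frac{\Delta^2}4\sum_{t<n}\mathbb E_0\Big[\frac1N\sum_jW_{j,t}\,o_{j,t}\Big]\le\frac{(n-1)\Delta^2}K\le\frac{\log\Lambda}5.
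$$

The negative part satisfies $\mathbb E_j(\log L_j^*)_-=\mathbb E_0[L_j^*(\log L_j^*)_-]\le1/e$. On the event $\{\zeta_j<n\}$ we have $\log L_j^*>\log\Lambda$. Markov's inequality for the positive part therefore gives
$$
\frac1N\sum_j\mathbb P_j(\zeta_j<n)\le\frac15+\frac1{e\log4}<\frac12.
$$
Hence $\mathbb E_0\overline W_t\ge1/2$ for every $t\le n$.

**Step 4: regret.** Fix $t\le n$. Gaps are nonnegative, so we may restrict to $\{\zeta_j\ge t\}$ and change measure. By Lemma D.1 and (7),
$$
\begin{aligned}
\frac1N\sum_j\mathbb E_j\,\mathrm{SubOpt}(\pi_t)
&\ge\mathbb E_0\sum_bQ_t(b)\,\mathrm{gap}_b\big(\pi_t(\cdot|x_t)\big)\\
&\ge G\,\mathbb E_0\sum_i\min\{Q_t(i,+),Q_t(i,-)\}\\
&=\frac G2\,\mathbb E_0\Big[\overline W_t-\sum_i\big|Q_t(i,+)-Q_t(i,-)\big|\Big]\ \ge\ \frac G8.
\end{aligned}
$$
Sum over $t\le n$. The maximum over $j$ is at least the average, which completes the proof. ∎

### D.3 Proof of Corollary 4.2

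If $\kappa(I_\eta)=0$, every optimal policy equals $\pi_0$ by Proposition 2.2, and Algorithm 1 has no regret. Otherwise, that proposition allows $\kappa=\kappa(I_\eta)$ in Theorem 3.6 and places all pairs of $\mathcal S$ in $I_\eta$. This gives the upper bound.

The lower bound is trivial if $\kappa(I_{\eta/8})=0$. Otherwise $I_{\eta/8}$ is admissible, since its pairs satisfy $s\le f'_-(1)-f'_+(1)+\eta/4\le\eta/4$. Apply Theorem 4.1(a) to each pair. Each resulting problem has at most $D$ actions, and hence a $(D,0)$-design by Lemma 3.4. ∎

### D.4 Proof of Proposition 4.3

Use the basic instance with
$$I=[K^{-3},2],\qquad z_c=v=K^{-3},\qquad z_d=u=1,\qquad\beta=\frac1{6K},\qquad\Delta=\frac{6\log K}\eta.$$
Here $f'(z)=\log z+2z-1$, so all slope differences on $I$ are at most $3\log K+5\le4\log K\le\eta/4$. Also $1<w\le5/3$. Thus $I$ is admissible, (5) holds, and $G\ge\Delta/(10K)$. The class consists of $r_0$ and all the $r_b$.

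Let $n=\lceil K^2/\Delta^2\rceil$, so that $n\le2K^2/\Delta^2\le T$. Let $V$ be the expected number of candidate queries under $r_0$ in the first $n$ rounds. If $V\le K/(2\Delta^2)$, Lemma D.2 gives regret at least
$$\frac{nG}4\ge\frac K{40\Delta}=\frac{\eta K}{240\log K}.$$

Suppose instead that $V>K/(2\Delta^2)$, and take $r^*=r_0$. Let $z$ and $z^\circ$ be the ratios of $\pi$ and $\pi^\circ$. Stationarity gives
$$
\eta\,\mathrm{SubOpt}(\pi)=\mathbb E_{\pi_0}\big[f(z)-f(z^\circ)-f'(z^\circ)(z-z^\circ)\big]\ge\mathrm{KL}(\pi\|\pi^\circ).
$$
Let $\mathcal A_c$ be the set of candidates, so that $\pi^\circ(\mathcal A_c)\le K^{-3}$. Apply the inequality $\mathrm{KL}(\pi\|\pi^\circ)\ge\mathbb E_\pi\psi-\log\mathbb E_{\pi^\circ}e^\psi$ with $\psi=\mathbf 1_{\mathcal A_c}\log K$. This gives
$$\mathrm{KL}(\pi\|\pi^\circ)\ge\pi(\mathcal A_c)\log K-K^{-2}.$$
Summing over $\pi_t$ and $\mu_t$ for $t\le n$, the expected total suboptimality is at least
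$$
\frac{V\log K-2nK^{-2}}\eta\ge\frac{\frac12K\log K-4}{\eta\Delta^2}\ge\frac{\eta K}{144\log K}.
$$

If $\mu_1=\pi_1$ and $\mu_t=\pi_{t-1}$, the total suboptimality is at most $3\,\mathrm{Regret}_f(T)$. The claim about Algorithm 1 is the upper bound for type $2$, proved in Appendix E. ∎

## Appendix E: Rates under Different Divergences

We prove Corollary 5.2. The symbol $\lesssim$ hides constants that depend only on $f$.

**Upper bounds.** Use Theorem 3.6 with $\kappa=1$, for which $(1+z)/2\le\langle z\rangle\le2(1+z)$. With $\gamma=(1+u)/(1+v)$, this gives
$$\tau\le2(1-1/\gamma),\qquad k\le4\min\{D,\gamma\}.$$
These bounds control the first two terms of the minimum, which proves (d). It remains to bound $\tau k/s$, using $s\ge c_1\int_{1+v}^{1+u}z^{\alpha-2}\,dz$.

- For $1<\alpha\le2$, we have $s\ge c_1(1-1/\gamma)(1+u)^{\alpha-1}$. Hence $k\lesssim\min\{D,1+u\}$ and $\tau k/s\lesssim\min\{D,1+u\}^{2-\alpha}$. If $\eta\ge1$, then $u\in I_\eta$ implies $1+u\lesssim\eta^{1/(\alpha-1)}$, so $\min\{D,1+u\}\lesssim D_*$.
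- For $\alpha=1$, we have $s\ge c_1\log\gamma$, and (4) gives $\tau k/s\lesssim D/(1+\log D)$.
- For $0\le\alpha<1$, we have $s\ge c_1(1-1/\gamma)(1+v)^{\alpha-1}$. Since $\min\{D,\gamma\}\le D^\alpha\gamma^{1-\alpha}$ and $u\le B$, we get $\tau k/s\lesssim D^\alpha(1+u)^{1-\alpha}\lesssim D^\alpha B^{1-\alpha}$.

**Lower bounds.** Apply Theorem 4.1(a) with $I=[1/2,u]$, $u\ge2$ and $1\le v\le u/2$. Then $\kappa=1/2$ and $\langle z\rangle=2z-1$ for $z\ge1$. Consequently
$$\tau\ge\tfrac14,\qquad k\ge\min\{D,u/v\},\qquad\pi_0\ge\frac1{12u}.$$
For type $\alpha$, the interval is admissible as soon as $c_2\int_{1/2}^uz^{\alpha-2}\,dz\le\eta/4$.

- (a) Take $v=1$ and $u=\max\{2,cD_*\}$, where $c\in(0,1]$ depends only on $f$. The interval is admissible if $c$ is small and $\eta_f\ge1$ is large. Then $k\gtrsim D_*$ and $s\lesssim D_*^{\alpha-1}$.
- (b) Take $v=1$ and $u=D$. The interval is admissible if $\eta\ge4c_2\log(2D)$. Then $k=D$ and $s\le c_2\log D$.
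- (c) Take $u=B/12$ and $v=\max\{1,u/D\}$. The integral is bounded uniformly in $u$, so the interval is admissible for $\eta\ge\eta_f$. Then $\pi_0\ge1/B$, $k\ge D/12$ and $s\lesssim v^{\alpha-1}\lesssim(B/D)^{\alpha-1}$.
- (d) Take $v=1$ and $u=D$. All slope differences are at most $1\le\eta/4$, so the interval is admissible. Then $k=D$ and $s=0$.

In every case,
$$\varphi_{\kappa,\log N}(v,u)\gtrsim\min\big\{T,\ \sqrt{D_*T\log N},\ \eta\,\Gamma\log N\big\}.\qquad∎$$
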